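\documentclass[11pt, a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Positive Semiparametric Fisher Information\\
through the Cauchy--Schwarz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of a theorem of \citet{perez2026}: in a
model parametrized by a normed space, information for a functional is positive
exactly when its gradient belongs to the range of the adjoint score operator.
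The slack in the inequality that defines information is a nonnegative quadratic
form. The Cauchy--Schwarz inequality for this form shows that the scores of
nearly least favorable submodels converge and that their limit $s$ solves
$A^*s=\I\dot\psi$. Both implications are read off from $s$. The proof uses no
quotient space, no inverse operator, and none of the Hahn--Banach, projection,
or Riesz representation theorems.
\end{abstract}

\section{Introduction}

Consider estimation of a real parameter $\beta_0\equiv\psi(\lambda_0)$ in a
model $\{P_\lambda\colon\lambda\in\Lambda\}$, where $\lambda$ may be infinite
dimensional. Since \citet{stein1956}, the difficulty of this problem has been
measured by its hardest one-dimensional submodels. The infimum of their Fisher
informations is the semiparametric information $\I$, and a first question about
any such problem is whether $\I$ vanishes.

The answer depends on the score operator $A$ and the gradient $\dot\psi$. For
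Hilbert parameter spaces, \citet[Th.~4.1]{vaart1991} links $\I>0$ to the
condition $\dot\psi\in\Ran(A^*)$, which characterizes differentiability of the
parameter as a function of the distribution \citep[see also][]{escanciano2016}.
\citet[Th.~4.1]{perez2026} proves the equivalence for every normed parameter
space. That proof passes to the quotient by the kernel of $A$, inverts the
induced operator, and applies the Hahn--Banach theorem.

The contribution of this paper is a simpler proof of that theorem, with no added
assumption. I take a sequence of submodels whose informations approach $\I$ and
show that their normalized scores converge. The limit solves the adjoint
equation up to the factor $\I$. The only tools are the Cauchy--Schwarz
inequality and completeness of $L_2$, and the argument is the same whether $\I$
is positive or zero.

Range criteria of this type have a long history in operator theory
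\citep{douglas1966,embry1973,sebestyen1983}, which already supplies a shorter
proof than that of \citet{perez2026}. One checks that
$A\alpha\mapsto\dot\psi\alpha$ is a well-defined bounded functional, and then
extends and represents it. See \citet[Th.~5.1]{sebestyen2017} for Hilbert spaces
and \citet[Sec.~2D]{tsang2026} for statistical models whose tangent space is
only a vector space. This is the simplest earlier proof that I know, and I take
it as the benchmark in Section~\ref{sec:comparison}.

The ideas that I combine are classical. Obtaining a representer as the limit of
an extremal sequence goes back to F.~Riesz \citep[see][Ch.~II]{riesz1955}.
Applying Cauchy--Schwarz to the slack in a sharp quadratic inequality is the
standard way to show that the bounds of a self-adjoint operator lie in its
spectrum \citep[Prop.~6.9]{brezis2011}. The limit that I construct is the
efficient score, which is usually defined by projection \citep{begun1983}. My
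observation is that the spectral device, applied to the definition of $\I$,
proves the whole theorem.

Section~\ref{sec:setup} fixes the setting and Section~\ref{sec:overview}
explains the idea. Section~\ref{sec:main} states the results and compares the
proof with earlier ones. Section~\ref{sec:applications} treats two examples and
Section~\ref{sec:conclusion} closes the paper. The Appendix contains the proofs.

\section{Setup and motivating examples}
\label{sec:setup}

I work in the setting of \citet{perez2026}. The parameter set $\Lambda$ lies in
a real normed space $V$. Each $P_\lambda$ has a density $p_\lambda$ with respect
to a $\sigma$-finite measure $\mu$, and $P_0$, $p_0$, and $\E_0$ refer to the
true value $\lambda_0$. The tangent space $\T$ consists of the limits
$\alpha=\lim_{t\downarrow0}(\lambda_t-\lambda_0)/t$ along paths in $\Lambda$,
and is taken to be a closed subspace of $V$. The score operator
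$A\colon\T\to L_2(P_0)$ and the gradient $\dot\psi\colon\T\to\mathbb{R}$ are
continuous linear maps such that, along every such path,
\begin{equation}\label{eq:diff}
  \frac{\sqrt{p_{\lambda_t}}-\sqrt{p_0}}{t}\to\frac12(A\alpha)\sqrt{p_0}
  \ \text{ in } L_2(\mu),
  \qquad
  \frac{\psi(\lambda_t)-\psi(\lambda_0)}{t}\to\dot\psi\alpha .
\end{equation}
The proofs use only that $\T$ is a real vector space and that $A$ and $\dot\psi$
are linear.

For illustration, I use simple versions of the two examples in
\citet{perez2026}. In both, $V$ is a space of bounded mean-zero functions with
the supremum norm, $\Lambda$ is its open unit ball, $\lambda_0=0$, and
$p_\lambda\equiv p_0(1+\lambda)$. Then $\T=V$, and the bound
$|\sqrt{1+z}-1-z/2|\le z^2/2$ for $z\ge-1$ gives the first limit in
\eqref{eq:diff} with $A\alpha=\alpha$.

\begin{ex}[Average of a known transformation]\label{ex:mean}
Let $V$ contain all bounded measurable functions with mean zero under $P_0$. For
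$g\in L_1(P_0)$, set $\psi(\lambda)\equiv\int g\,dP_\lambda$. The gradient is
$\dot\psi\alpha=\E_0[g\alpha]$.
\end{ex}

\begin{ex}[Density at a point]\label{ex:density}
Let $p_0$ be a positive continuous Lebesgue density on $\mathbb{R}$, and let $V$
contain all bounded continuous functions with mean zero under $P_0$. For a fixed
$x$, set $\psi(\lambda)\equiv p_\lambda(x)$. The gradient is
$\dot\psi\alpha=p_0(x)\alpha(x)$.
\end{ex}

\begin{notation}
The inner product and norm of $L_2(P_0)$ are $\ip{\cdot}{\cdot}$ and
$\norm{\cdot}_2$. Ranges and kernels are denoted by $\Ran$ and $\mathcal{N}$.
The adjoint $A^*\colon L_2(P_0)^*\to\T^*$ maps a continuous linear functional
$\delta^*$ to $\delta^*\circ A$. For a function $\delta\in L_2(P_0)$, I write
$A^*\delta$ for the image of the functional $\ip{\delta}{\cdot}$, so that
$(A^*\delta)\alpha=\ip{\delta}{A\alpha}$. I never use that every $\delta^*$
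arises from a function.
\end{notation}

\section{Overview of the results}
\label{sec:overview}

Semiparametric Fisher information is
\begin{equation}\label{eq:info}
  \I\equiv\inf_{\dot\psi\alpha\neq0}\frac{\norm{A\alpha}_2^2}{(\dot\psi\alpha)^2}
  =\inf_{\dot\psi\alpha=1}\norm{A\alpha}_2^2 ,
\end{equation}
where the equality follows by rescaling $\alpha$. As usual, directions with
$\dot\psi\alpha=0$ do not enter the infimum, and $\I=+\infty$ if $\dot\psi=0$.
If $\dot\psi\ne0$, then $\I$ is finite and there are $\alpha_n\in\T$ with
\begin{equation}\label{eq:sequence}
  \dot\psi\alpha_n=1 \quad\text{and}\quad \norm{A\alpha_n}_2^2\to\I .
\end{equation}
I call such a sequence \emph{least favorable}.

The proof rests on the slack $\norm{A\alpha}_2^2-\I(\dot\psi\alpha)^2$. This is
a nonnegative quadratic form in $\alpha$, so it defines a seminorm on $\T$. A
least favorable sequence tends to zero in that seminorm. In particular, it is
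Cauchy, and it is asymptotically orthogonal to every fixed direction. Written in
terms of $A$ and $\dot\psi$, the first property says that the scores $A\alpha_n$
are Cauchy in $L_2(P_0)$. The second is the adjoint equation for their limit.

\section{Differentiability and positive information}
\label{sec:main}

\subsection{The limit of least favorable scores}

The following proposition makes the above description precise. It allows $\I=0$
and places no condition on the kernel or the range of $A$.

\begin{prop}\label{prop:limit}
Let $\dot\psi\neq0$ and let $(\alpha_n)$ be least favorable. Then $A\alpha_n$
converges in $L_2(P_0)$ to a function $s$ with
\begin{equation}\label{eq:main}
  \norm{s}_2^2=\I \quad\text{and}\quad A^*s=\I\,\dot\psi .
\end{equation}
\end{prop}

If $\I>0$, one can divide the second identity by $\I$. Conversely, any solution
of $A^*\delta^*=\dot\psi$ takes the value one at $s$, so $s$ cannot vanish. This
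gives Theorem~4.1 of \citet{perez2026}.

\begin{thm}\label{thm:main}
The conditions $\I>0$ and $\dot\psi\in\Ran(A^*)$ are equivalent. When they hold,
$\dot\psi=A^*\delta$ for a function $\delta\in L_2(P_0)$, and one may take
$\delta=s/\I$ if $\dot\psi\ne0$.
\end{thm}

The version for $\psi$ with values in a normed space $W$, noted in
\citet[Sec.~3]{perez2026}, follows by applying the theorem to
$\dot\psi^*w^*=w^*\circ\dot\psi$ for each $w^*\in W^*$. Thus, information is
positive for every $w^*\circ\psi$ if and only if
$\Ran(\dot\psi^*)\subseteq\Ran(A^*)$.

\subsection{Comparison with earlier proofs}
\label{sec:comparison}

The hard implication is $\I>0\Rightarrow\dot\psi\in\Ran(A^*)$, since it asserts
that a solution exists. The benchmark proof described in the Introduction has
four steps:
\begin{enumerate}
\item Deduce from $\I>0$ that $\mathcal{N}(A)\subseteq\mathcal{N}(\dot\psi)$.
\item Define $A\alpha\mapsto\dot\psi\alpha$ on $\Ran(A)$, and check that it is
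linear and bounded.
\item Extend this functional to the closure of $\Ran(A)$.
\item Apply the Riesz representation theorem in that closure.
\end{enumerate}
The Hahn--Banach theorem can replace the last two steps. \citet{perez2026} takes
this option and carries out the second step through the quotient
$\T/\mathcal{N}(A)$.

These steps are quick to write because existence is left to the cited theorem,
and that theorem is itself a case of the statement being proved. Indeed, read
Theorem~\ref{thm:main} as a statement about linear maps, and let $A$ be the
inclusion of a subspace into $L_2(P_0)$. It then says that a bounded functional
on the subspace extends to $L_2(P_0)$ and is an inner product with some
function.

The usual proof of the representation theorem relies in turn on the projection
theorem \citep[Ths.~5.2 and~5.5]{brezis2011}. The direct proof of the latter
needs a minimizing sequence, a Cauchy estimate, completeness, and a first-order
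condition. The entire proof in the Appendix is about the size of this one
ingredient, and a single inequality delivers both the Cauchy estimate and the
first-order condition. Steps 1--3 are absent, because no map is defined on
$\Ran(A)$. So is the passage from a projection to a representer, because the
first-order condition is already the adjoint equation. Using Riesz's
extremal-sequence argument in Step~4 would avoid projections, but would still
leave the functional on $\Ran(A)$ to be constructed first.

Completeness of $L_2(P_0)$ is the only result that I quote. Its role is to make
$s$ a function rather than a functional. A remark in the Appendix shows that the
equivalence in Theorem~\ref{thm:main} can be obtained without it.

\section{Applications}
\label{sec:applications}

The two examples show the construction with positive and with zero information.
Their conclusions agree with those in \citet[Sec.~5]{perez2026}.

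\medskip\noindent\textbf{Example~\ref{ex:mean} (continued).}
If $g\in L_2(P_0)$, then $\dot\psi=A^*g$, so $\I>0$. Conversely, if $\I>0$,
Theorem~\ref{thm:main} gives $\delta\in L_2(P_0)$ with
$\E_0[(g-\delta)\alpha]=0$ for all $\alpha\in\T$. Put $c\equiv\E_0[g-\delta]$.
The choice $\alpha=1_D-P_0(D)$ yields $\int_D(g-\delta-c)\,dP_0=0$ for every
measurable set $D$. Hence $g=\delta+c$ almost surely, and $g$ has finite
variance. If $g$ is not almost surely constant, then $\dot\psi\ne0$ and one can
take $\delta=s/\I$. This function has mean zero, since every $A\alpha_n$ does.
Therefore $s=\I\,(g-\beta_0)$, and $\norm{s}_2^2=\I$ gives the familiar value
$\I=1/\operatorname{Var}_0(g)$.

\medskip\noindent\textbf{Example~\ref{ex:density} (continued).}
Take a continuous, compactly supported $k$ with $k(0)=1$ and $\int k(y)\,dy=0$.
The functions $\alpha_n(y)\equiv k(n(y-x))/p_0(y)$ belong to $\T$ and satisfy
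$\dot\psi\alpha_n=1$. Since $p_0$ is bounded away from zero near $x$,
\[
  \norm{A\alpha_n}_2^2=\int\frac{k(n(y-x))^2}{p_0(y)}\,dy=O(1/n).
\]
Thus $\I=0$, $s=0$, and $\dot\psi\notin\Ran(A^*)$. The directions $\alpha_n$
have a discontinuous pointwise limit, so they do not converge in $\T$. Only
their scores converge, which is all that Proposition~\ref{prop:limit} claims.

\section{Conclusion}
\label{sec:conclusion}

The range criterion for positive information follows from the Cauchy--Schwarz
inequality for the slack in the definition of $\I$. The argument takes limits of
scores and never of directions, which explains why the norm of the parameter
space plays no role. It also exhibits the solution of the adjoint equation as
the limit of $A\alpha_n/\I$ along any least favorable sequence.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Consider the symmetric bilinear form on $\T$ given by
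\[
  B(\alpha,\gamma)\equiv\ip{A\alpha}{A\gamma}-\I\,(\dot\psi\alpha)(\dot\psi\gamma).
\]
It satisfies $B(\alpha,\alpha)\ge0$, by \eqref{eq:info} if $\dot\psi\alpha\ne0$
and trivially otherwise. Hence the Cauchy--Schwarz inequality
$B(\alpha,\gamma)^2\le B(\alpha,\alpha)B(\gamma,\gamma)$ holds, because the
polynomial $t\mapsto B(\alpha+t\gamma,\alpha+t\gamma)$ is nonnegative.

By \eqref{eq:sequence}, $\varepsilon_n\equiv B(\alpha_n,\alpha_n)^{1/2}\to0$.
Since $\dot\psi(\alpha_n-\alpha_m)=0$ and $\dot\psi\alpha_n=1$, Cauchy--Schwarz
gives, for all $n$, $m$, and $\alpha\in\T$,
\begin{align}
  \norm{A\alpha_n-A\alpha_m}_2^2
    &=B(\alpha_n-\alpha_m,\alpha_n-\alpha_m)
    \le(\varepsilon_n+\varepsilon_m)^2, \label{eq:cauchy}\\
  \bigl|\ip{A\alpha_n}{A\alpha}-\I\,\dot\psi\alpha\bigr|
    &=|B(\alpha_n,\alpha)|
    \le\varepsilon_n\,B(\alpha,\alpha)^{1/2}. \label{eq:adjoint}
\end{align}
By \eqref{eq:cauchy} and completeness of $L_2(P_0)$, $A\alpha_n$ converges to
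some $s$, and $\norm{s}_2^2=\I$ by \eqref{eq:sequence}. Letting $n\to\infty$ in
\eqref{eq:adjoint} gives $\ip{s}{A\alpha}=\I\,\dot\psi\alpha$ for every
$\alpha\in\T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\dot\psi=0$, then $\I=+\infty$ and $\dot\psi=A^*0$, so both conditions hold.
Otherwise, take $\alpha_n$ and $s$ as in Proposition~\ref{prop:limit}. If
$\I>0$, then $\dot\psi=A^*(s/\I)$. Conversely, if $\dot\psi=A^*\delta^*$ with
$\delta^*\in L_2(P_0)^*$, then
$\delta^*(s)=\lim_n\delta^*(A\alpha_n)=\lim_n\dot\psi\alpha_n=1$. Hence $s\ne0$
and $\I=\norm{s}_2^2>0$.
\end{proof}

\noindent\textbf{Remark.}
The equivalence does not depend on completeness of $L_2(P_0)$. Let
$\dot\psi\neq0$. By \eqref{eq:cauchy}, the real sequence $\ip{A\alpha_n}{f}$ is
Cauchy for each $f\in L_2(P_0)$. Its limit $s^*(f)$ is linear in $f$ and
satisfies $|s^*(f)|\le\sqrt{\I}\norm{f}_2$. By \eqref{eq:adjoint},
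$A^*s^*=\I\dot\psi$, so $\I>0$ implies $\dot\psi\in\Ran(A^*)$. Conversely, if
$\dot\psi=A^*\delta^*$, then
$1=\delta^*(A\alpha_n)\le\norm{\delta^*}\norm{A\alpha_n}_2
\to\norm{\delta^*}\sqrt{\I}$, so $\I>0$.

\end{document}
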